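# Economics of Multi-Round Mobile Data Trading in a Large Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mobile data trading market (DTM), subscribers resell quota to one another and the operator takes a fee. Yu, Cheung and Huang analyzed a three-stage game of fee setting, operator selection and trading, with one trading round and two demand levels, and left several rounds open. We treat any finite number of rounds and arbitrary bounded demand processes, with private learning and finitely many public states. Users form a continuum, are risk neutral, and may prepay overage.

For every fee, the users' two stages have a competitive equilibrium. It is a Nash equilibrium of the double auction, and it is supported by supermartingale prices that minimize an explicit convex function. If demands are conditionally atomless, transaction prices and payoffs are unique among competitive equilibria. If switching costs contain independent noise of bounded density, an optimal fee exists, and $O(1/\varepsilon)$ equilibrium computations find a fee whose profit is within $\varepsilon$ of optimal. For a family of two-level demands we obtain the optimal fee in closed form.

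Finally, when all operators' subscribers are statistically alike, we prove a tight upper bound on the gain from a DTM. We also show that small operators need not be the ones that benefit: every open subset of $(0,1)$ bounded away from $1$ is the set of profitable market shares of some one-round market.

## 1 Introduction

### 1.1 Background and Motivation

A capped data plan leaves some subscribers with unused quota and others with overage charges. A DTM lets the two groups trade. The operator that runs it collects fees and attracts subscribers, but gives up overage revenue.

Yu, Cheung and Huang [1] model this tradeoff in three stages. Their trading equilibrium (Theorem 1) assumes that each user trades once per billing cycle and has two possible demands. Their optimal fee (Theorem 2) and their conclusion that small operators benefit (Proposition 3) also assume uniformly distributed types. In their footnote 4 they leave multiple trading periods for future work.

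With several rounds, today's supply depends on tomorrow's price, which depends on today's trades and on who has joined the operator. We address three questions in this setting.

- Which price processes arise when users anticipate later rounds correctly?
- How can the operator find its best fee?
- Which market shares make a DTM profitable?

### 1.2 Contributions

We keep the three stages, the double auction and the large population of [1]. Demands may have any bounded law, may be dependent over time, and may be correlated across users through finitely many public states.

- *Equilibrium for any number of rounds.* We prove existence and characterize all competitive equilibria of Stages II and III through one finite-dimensional convex program. Prices can be taken to fall in expectation over the cycle. With conditionally atomless demands, these equilibria have unique transaction prices and payoffs (Theorems 1 and 2).
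- *The optimal fee without concavity.* Profit need not be concave in the fee. With noisy switching costs, we maximize it globally to within $\varepsilon$ by $O(1/\varepsilon)$ equilibrium computations (Theorem 3). We give closed forms for uniform two-level types with a common switching cost, and for a symmetric multi-round extension (Proposition 2).
- *Which operators benefit.* When types are independent of the original operator, we give a tight bound that excludes large operators. In general there is no threshold below which all operators benefit. A threshold is restored if the platform has no fixed cost and the operator can ration newcomers (Theorem 4).

### 1.3 Related Literature on Mobile Data Trading

Zheng *et al.* [2] studied bidding and matching in a secondary data market, and Yu *et al.* [3] studied a single user under prospect theory. The closest multi-round work is by Wang *et al.* [4], who also allow rollover. They proved that a user optimally buys up to one threshold and sells down to another. In their model, beliefs about future prices are given, the operator maximizes trading revenue slot by slot, and the subscriber base is fixed. Here, price expectations and the subscriber base are both determined in equilibrium.

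Several of our tools are borrowed. The two-threshold form of the best response is known [4], [5], and we derive it one unit at a time, in the manner of Muharremoglu and Tsitsiklis [6]. Lemma 1 adapts Dubey's link between price–quantity games and competitive equilibria [7]. Obtaining competitive prices from a planner's problem is classical in the theory of storage [8], and Lee and Whang [9] analyzed a one-round resale market among many newsvendors. Our fee search subdivides intervals using upper bounds, as in Shubert's method [10], but our bound comes from trading volume.

Section 2 gives the model. Sections 3, 4 and 5 treat Stages III, II and I. Section 6 gives examples and Section 7 concludes. Proofs are in the appendices.

## 2 System Model

**Table 1: Key notation**

| Notation | Meaning |
|---|---|
| $K$ | Number of trading rounds |
| $\theta,\ \kappa$ | Operation fee and overage price |
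| $o,\ n,\ e$ | Original operator, updated choice, switching cost |
| $\alpha$ | Initial share of the DTM operator |
| $Q,\ d_t,\ D_t$ | Quota, demand in slot $t$, cumulative demand |
| $\pi_t,\ q_t,\ w_t$ | Price, net purchase, overage purchase |
| $g,\ m$ | A user's saving from the DTM, and his margin without it |
| $\Gamma$ | Operator's gain from the DTM |

### 2.1 Three-Stage Model with Multiple Rounds

One operator runs a DTM. All payoffs are stated per billing cycle.

- Stage I: the operator sets a fee $\theta\in[0,\kappa]$ per unit sold.
- Stage II: each user selects an operator.
- Stage III: DTM users trade in rounds $t=1,\dots,K$. Round $t$ is followed by usage slot $t$.

A unit mass of users is described by a probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{K+1}$. A user knows $\mathcal F_0$ in Stage II and $\mathcal F_t$ in round $t$. The information $\mathcal F_0$ includes his quota $Q\ge0$, a bounded switching cost $e>0$, and an indicator $o$ that he already subscribes to the DTM operator. Put $\alpha=\Pr(o=1)$.

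Demand $d_t\ge0$ is $\mathcal F_{t+1}$-measurable and, as in [1], does not respond to prices. Let $D_t=d_1+\dots+d_t$ and $D_0=0$. We assume $Q,D_K\le L$ for a constant $L$.

Public information is a filtration of finite $\sigma$-algebras $\mathcal G_t\subseteq\mathcal F_t$, with $\mathcal G_0$ trivial. A *node* is an atom of $\mathcal G_t$, for $1\le t\le K$. Private information does not help to predict public events, that is, $\mathbb E[X\mid\mathcal F_t]=\mathbb E[X\mid\mathcal G_t]$ for $\mathcal G_K$-measurable $X$. The population total of a round-$t$ quantity is its expectation given $\mathcal G_t$.

### 2.2 Mobile Data Trading Platform

In each round a user may submit one offer or one bid, consisting of a real price and a quantity. Low offers and high bids have priority. Orders execute at their own prices, and sellers pay $\theta$ per unit.

At a node, let $S(x)$ be the quantity offered at prices at most $x$, and $R(x)$ the quantity bid at prices at least $x$. One user does not affect these functions. We use the following large-market form of the auction in [1].

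- **(A1)** An offer at $x$ is filled in full if $R(x)>0$ and $S(x)\le R(x)$. It receives nothing if $R(x)=0$, or if the offers strictly below $x$ exceed $R(x)$. Bids are treated symmetrically.
- **(A2)** Filled offers and filled bids have equal total quantity. Up to null sets, no filled offer is priced above a filled bid.

Marginal orders are rationed by any fixed rule, such as equal sharing. A node is *active* if a positive total quantity is traded there.

### 2.3 Outline of Analysis

We proceed by backward induction. Stage III yields an explicit formula for a user's saving. Stage II turns this formula into a convex program. Stage I expresses the operator's profit through the value of that program.

## 3 Stage III: Multi-Round Data Trading Game

Fix $\theta$ and an $\mathcal F_0$-measurable $n\in[0,1]$, the probability that a user has chosen the DTM operator.

### 3.1 Model: DTM User

A *plan* consists of bounded $\mathcal F_t$-measurable net purchases $q_t$ and bounded $\mathcal F_{t+1}$-measurable overage purchases $w_t\ge0$. Let $\hat y_t$ and $y_t$ denote past usage plus remaining quota, before and after round $t$. A plan must satisfy

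$$\hat y_1=Q,\qquad y_t=\hat y_t+q_t\ge D_{t-1},\qquad \hat y_{t+1}=y_t+w_t\ge D_t. \tag{1}$$

We let $w_t$ exceed the shortfall $(D_t-y_t)^+$, so overage may be prepaid. This makes the set of plans convex. It never strictly helps a user at equilibrium prices, and it is never used when $K=1$. A plan is *$L$-bounded* if all $y_t,\hat y_t\le L$.

Without a DTM, a user pays $\kappa(D_K-Q)^+$ in overage. With $q^-=\max\{-q,0\}$, his saving when he trades at prices $\pi_t$ is

$$U=\kappa(D_K-Q)^+-\sum_{t=1}^K\big(\pi_tq_t+\theta q_t^-+\kappa w_t\big). \tag{2}$$

### 3.2 Problem Formulation: Users' Non-cooperative Game

**Definition 1.** A *Nash equilibrium* (NE) is a profile of bounded adapted orders and overage purchases in which almost every DTM user maximizes $\mathbb E[U\mid\mathcal F_0]$, given the order books at all nodes.

**Definition 2.** A *price-taking equilibrium on a set $\mathcal N$ of nodes* consists of one price for each node of $\mathcal N$ and plans that trade only on $\mathcal N$, such that:

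1. almost every DTM user's plan is optimal among plans that trade only on $\mathcal N$ at these prices;
2. the market clears, that is, $\mathbb E[nq_t\mid\mathcal G_t]=0$ for all $t$.

If $\mathcal N$ contains all nodes, it is a *competitive equilibrium* (CE).

### 3.3 Analysis: Equilibrium

#### 3.3.1 Best Response Analysis

Prices $\pi_t$ are $\mathcal G_t$-measurable, and we set $\pi_{K+1}=\theta$. Define the compact polytope

$$\Pi=\{\pi:\ \mathbb E[\pi_{t+1}\mid\mathcal G_t]\le\pi_t\le\kappa\ \text{ for }1\le t\le K\}.$$

For $\pi\in\Pi$ and $z\ge0$, put $v_{K+1}(z)=0$ and

$$\begin{aligned}u_t(z)&=\mathbb E\big[\kappa\mathbf 1_{\{D_t>z\}}+\mathbf 1_{\{D_t\le z\}}v_{t+1}(z)\mid\mathcal F_t\big],\\ v_t(z)&=\min\{\pi_t,\max\{\pi_t-\theta,u_t(z)\}\}.\end{aligned} \tag{3}$$

These are the values, after and before round $t$, of owning the quota that would cover the $z$-th unit of usage.

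**Proposition 1.** *For $\pi\in\Pi$, a price taker's largest expected saving is*

$$g(\pi)=\mathbb E\Big[\int_0^Qv_1(z)\,dz+\sum_{t=1}^K\int_{D_{t-1}}^\infty(u_t(z)-\pi_t)^+dz-\kappa\min\{D_K,Q\}\ \Big|\ \mathcal F_0\Big]. \tag{4}$$

*It is attained by the $L$-bounded plan $y_t=\min\{h_t,\max\{\ell_t,\hat y_t\}\}$, $w_t=(D_t-y_t)^+$, where*

$$\ell_t=\inf\{z\ge D_{t-1}:u_t(z)\le\pi_t\},\qquad h_t=\inf\{z\ge D_{t-1}:u_t(z)<\pi_t-\theta\}$$

*and $\inf\emptyset=\infty$.*

The proof is in Appendix A.

#### 3.3.2 Equilibrium Characterization

**Lemma 1.** *The NE outcomes are exactly the price-taking equilibria on sets of nodes. In particular, every CE is an NE outcome.*

The proof is in Appendix B. Any node can stay closed merely because nobody submits an order there. This also happens when $K=1$, so the uniqueness statement of [1] must exclude the empty book. We focus on CEs, which have no such coordination failure.

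**Theorem 1.** *Fix $\theta$ and $n$.*

*(a) A CE with $L$-bounded plans exists. Plans and a price $\pi\in\Pi$ form a CE if and only if the plans maximize $\mathbb E[nU]$ among market-clearing plans and $\pi$ minimizes the convex function $\mathbb E[ng(\pi)]$ on $\Pi$.*

*(b) The plans of any CE also form a CE with a price in $\Pi$ that agrees with the original price at every active node.*

*(c) Suppose each $d_t$ has an atomless conditional law given $\mathcal F_t$. Then all CE prices in $\Pi$ agree at every node that is active in some CE, and almost every user has the same payoff in all CEs.*

The proof is in Appendix C. For market-clearing plans, $\mathbb E[nU]$ does not depend on prices. Hence no NE gives the users a larger total payoff than a CE. By (b), in the absence of public shocks the transaction price never rises during the cycle.

Suppose now that usage is settled only at the end of the cycle, as in the payoff function of [1]. This is the case $d_1=\dots=d_{K-1}=0$, with arbitrary learning in between.

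**Corollary 1.** *With end-of-cycle settlement, let $\pi_K\in[\theta,\kappa]$ be a CE price of the one-round market with information $\mathcal F_K$. Then the prices $\pi_t=\mathbb E[\pi_K\mid\mathcal G_t]$ support a CE in which all trade occurs in round $K$.*

*Proof.* For $t<K$ we have $u_t(z)=\mathbb E[v_{t+1}(z)\mid\mathcal F_t]\in[\pi_t-\theta,\pi_t]$. So waiting is optimal by Proposition 1. ∎

For example, let $D_K\in\{d_l,d_h\}$ with $d_l<Q<d_h$, and let $p=\Pr(D_K=d_h\mid\mathcal F_K)$. It is then optimal to sell $Q-d_l$ if $\kappa p<\pi_K-\theta$, to buy $d_h-Q$ if $\kappa p>\pi_K$, and otherwise not to trade. For $K=1$ this is the equilibrium of [1, Theorem 1].

## 4 Stage II: Operator Selection Game

### 4.1 Model and Problem Formulation: Operator Choice

A user with $o=1$ stays, so $n=1$. A user with $o=0$ chooses $n\in[0,1]$, and receives his expected saving minus $e$ if he switches. From now on, Definitions 1 and 2 also require this choice to be optimal. In a CE, an outsider therefore switches if $g>e$ and stays out if $g<e$.

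### 4.2 Analysis: Equilibrium

Define

$$\Phi(\pi)=\mathbb E\big[o\,g(\pi)+(1-o)(g(\pi)-e)^+\big],\qquad W(\theta)=\min_{\pi\in\Pi}\Phi(\pi). \tag{5}$$

**Theorem 2.** *For every $\theta\in[0,\kappa]$, Stages II and III have a CE with $L$-bounded plans. An allocation $(n,q,w)$ and a price $\pi\in\Pi$ form a CE if and only if the allocation maximizes $\mathbb E[n(U-(1-o)e)]$ among market-clearing allocations and $\pi$ minimizes the convex function $\Phi$. Both optimal values equal $W(\theta)$. Lemma 1 and parts (b) and (c) of Theorem 1 also hold for the two-stage game.*

Appendix C proves this together with Theorem 1. The program (5) has one variable per node, and so only $K$ variables when there are no public shocks.

## 5 Stage I: Operation Fee Optimization

### 5.1 Model: Operator's Profit

Let $\beta$ be the subscription fee, $c$ the unit service cost, and $C_b\ge0$ the cost of the platform. Without a DTM, a subscriber yields the margin

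$$m=\mathbb E[\beta-cD_K+\kappa(D_K-Q)^+\mid\mathcal F_0],$$

and the operator earns $\mathbb E[om]$. With a DTM it earns $\mathbb E[n(\beta-cD_K+\sum_t(\kappa w_t+\theta q_t^-))]-C_b$.

Payments between users cancel when the market clears. By (2), the latter profit therefore equals $\mathbb E[n(m-g)]-C_b$. The gain from the DTM in a CE is

$$\begin{aligned}\Gamma&=\mathbb E[(1-o)n(m-g)]-\mathbb E[og]-C_b\\&=\mathbb E[(1-o)n(m-e)]-W(\theta)-C_b.\end{aligned} \tag{6}$$

The first line holds in every NE, with $g$ the optimal saving of a price taker on the active nodes.

### 5.2 Problem Formulation: Profit Maximization

The operator maximizes $\Gamma$ over $\theta$. Let $\bar m$ be a bound on $|m-e|$, and let $V=\mathbb E[n\sum_tq_t^-]$ be the trading volume.

**Theorem 3.** *Suppose $e=e_0+\xi$, where $\xi$ has density at most $f$ and is independent of $e_0$ and of all other variables and signals.*

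*(a) All CEs with fee $\theta$ give the same gain $\Gamma(\theta)$. This function is continuous, so an optimal fee exists.*

*(b) If CEs at fees $\theta<\theta'$ have volumes $V$ and $V'$, then $V\ge V'$ and*

$$\max_{[\theta,\theta']}\Gamma\ \le\ \Gamma(\theta')+\bar m\sqrt{f(\theta'-\theta)(V-V')}. \tag{7}$$

*(c) Start from the interval $[0,\kappa]$, and compute an $L$-bounded CE at each endpoint. Repeatedly bisect any interval on which the last term of (7) exceeds $\varepsilon$. This stops after at most $2+4\bar m\sqrt{f\kappa KL}/\varepsilon$ equilibrium computations, and the best fee examined has gain at least $\max\Gamma-\varepsilon$.*

The proof is in Appendix D.

We next solve a family without noise in closed form. It has no public shocks and end-of-cycle settlement. All users share $Q,d_l,d_h$ and $e$, and we write $A=Q-d_l>0$ and $B=d_h-Q>0$. In Stage II a user knows his probability $p$ of high demand, which is uniform on $[0,1]$ and independent of $o$. Independently, with probability $\lambda<1$, he learns his demand between Stage II and round $K$. Otherwise he learns nothing.

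We assume that $\lambda=0$ or $A=B$. The case $\lambda=0$ is the setting of the Stage I analysis in [1], which replaces quantities and switching costs by their averages. Put

$$H=\frac{AB}{A+B},\qquad Y=\kappa H,\qquad \gamma=H(\kappa-\theta)\in[0,Y],\qquad k=\frac{\gamma-e}{1-\lambda}.$$

The margin is affine in $p$, with slope $m'=\kappa B-c(A+B)$. Let $\mu$ be its value at $p=A/(A+B)$, and let $\eta=m'(B-A)/(\kappa AB)$. With $e/0=\infty$, define

$$G=\lambda\gamma+\frac{(1-\lambda)\gamma^2}{2Y},\qquad M=\begin{cases}0,&\gamma\le e,\\ \big[(\mu-e)k-(1-\lambda-\eta)k^2/2\big]/Y,&e<\gamma<e/\lambda,\\ \mu-G,&\gamma>e/\lambda.\end{cases}$$

At $\gamma=e/\lambda$ we select the operator's best CE, and let $M$ be the larger of the last two expressions.

**Proposition 2.** *In this family, $\Gamma=(1-\alpha)M-\alpha G-C_b$. An optimal fee is $\theta^*=\kappa-\gamma^*/H$, where $\gamma^*$ is the best of those points among $0$, $Y$, $e/\lambda$ and $e+(1-\lambda)k^*$ that are defined and lie in $[0,Y]$, and*

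$$k^*=\frac{(1-\alpha)(\mu-e)-\alpha(1-\lambda)\big(\lambda Y+(1-\lambda)e\big)}{(1-\alpha)(1-\lambda-\eta)+\alpha(1-\lambda)^3}.$$

*The optimal gain is positive if and only if $\alpha<\tilde\alpha$, where $\tilde\alpha=\sup_{\gamma:\,M>C_b}(M-C_b)/(M+G)$ and $\sup\emptyset=0$.*

The proof is in Appendix E. Even for $\lambda=0$, this differs from [1, Theorem 2]. One reason is that [1] counts switchers by a linear expression that becomes negative near $\theta=\kappa$. The true profit need not be concave, as Section 6 shows.

### 5.3 Analysis: Benefit of Data Trading Market

Suppose now that $o$ is independent of all other variables and signals, so that $\alpha$ can vary while the rest of the market stays fixed. Call $\alpha\in(0,1)$ *profitable* if some fee has a CE with $\Gamma>0$.

**Theorem 4.** *Under this independence assumption, the following hold.*

*(a) For every $K$, every fee and every NE,*

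$$\Gamma\le\mathbb E\big[((1-\alpha)m-e)^+\big]-C_b. \tag{8}$$

*For any constants $m>e>0$, some one-round market with this margin and switching cost has $\sup_\theta\Gamma$ equal to the bound for every $\alpha$.*

*(b) Let $O\subset(0,1)$ be open with $\sup O<1$. Then $O$ is exactly the set of profitable shares of some market. This market has $K=1$, $C_b=0$, a common switching cost, and at most two demand levels per user.*

*(c) Suppose $C_b=0$, and the operator may open Stage II to only a random fraction, of its choosing, of the outsiders. If $\alpha$ is then profitable, so is every $\alpha'\in(0,\alpha)$.*

The proof is in Appendix F. By (a), if every switching cost is at least a fraction $\rho$ of the user's margin, no operator with share at least $1-\rho$ gains from a DTM.

By (b), the conclusion of [1] that small operators benefit does not extend to general types. For instance, the profitable shares can be exactly $(0.2,0.3)\cup(0.5,0.6)$. In the construction, a small operator has too few sellers to supply the newcomers who would make the platform pay.

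## 6 Performance Evaluation

### 6.1 Impact of the Number of Rounds

Take $\kappa=60$, $Q=20$, $d_l=15$, $d_h=25$, $c=20$, $\beta=500$, $e=50$ and $C_b=0$. Let an uninformed user learn his demand with probability $1/2$ between consecutive rounds, so that $\lambda=1-2^{1-K}$. Proposition 2 gives Table 2.

**Table 2: Optimal fee and gain at $\alpha=1/2$, and threshold share**

| $K$ | $\theta^*$ | $\Gamma(\theta^*)$ | $\tilde\alpha$ |
|---|---|---|---|
| 1 | 10.0 | 14.6 | 0.640 |
| 2 | 20.0 | 58.3 | 0.733 |
| 3 | 33.3 | 71.3 | 0.785 |
| limit | 40.0 | 75.0 | 0.800 |

Here the second round, with the learning it permits, quadruples the gain. For $K=1$ and $\alpha=1/2$ we have $\Gamma(20)=25/2$, $\Gamma(40)=-25/6$ and $\Gamma(60)=0$, so $\Gamma$ is not concave.

### 6.2 A Falling Price Path

Let $\alpha=1$, $\theta=0$ and $0<Q<1$, and let the $d_t$ be independent and uniform on $[0,1]$, with no advance information. By (3), $u_t(D_{t-1}+x)=\kappa-(\kappa-\pi_{t+1})x$ for $x\in[0,1]$.

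So there is a CE in which all users leave round $t$ with the same remaining quota $x_t$, where $x_1=Q$ and $x_{t+1}=x_t^2/2$. Its prices $\pi_t=\kappa(1-x_tx_{t+1}\cdots x_K)$ decrease strictly.

## 7 Conclusion

In a large DTM with bounded demand, the competitive equilibria of operator selection and multi-round trading are determined by one convex program. The operator's gain equals the newcomers' margins, less all users' savings and the platform cost. This identity underlies both the fee search and the results on market share.

Outside the families solved above, our characterization is not a closed form. Finite populations, price-sensitive usage and responses by rival operators are not treated here.

## Appendix A: Proof of Proposition 1

Let $\varphi_t(z)$ be the expression inside the expectation in (3). By backward induction it is nonincreasing and right-continuous in $z$, with values in $[0,\kappa]$. We take a version of $u_t$ with the same properties, which can then be evaluated at $\mathcal F_t$-measurable arguments. The same induction gives

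$$u_t(z)\ge\mathbb E[\pi_{t+1}\mid\mathcal G_t]-\theta, \tag{9}$$

with equality and $v_t(z)=\pi_t-\theta$ for $z\ge L$. Hence $\ell_t\le L$, the stated plan is $L$-bounded, and $I_t=\int_{D_{t-1}}^\infty(u_t-\pi_t)^+dz$ is bounded.

For an arbitrary plan, put $\Psi_t=\int_{D_{t-1}}^{\hat y_t}v_t\,dz$, so that $\Psi_{K+1}=0$.

*Trading.* An owned unit $z\in[D_{t-1},\hat y_t)$ yields $u_t(z)$ if kept and $\pi_t-\theta$ if sold. The larger of these equals $v_t(z)+(u_t(z)-\pi_t)^+$. A unit $z\ge\hat y_t$ yields $u_t(z)-\pi_t$ if bought, and zero otherwise. Integrating over $z$ gives

$$-\pi_tq_t-\theta q_t^-+\int_{D_{t-1}}^{y_t}u_t\,dz\le\Psi_t+I_t. \tag{10}$$

*Usage.* We have

$$-\kappa w_t+\Psi_{t+1}+\kappa d_t\le\int_{D_{t-1}}^{y_t}\varphi_t\,dz. \tag{11}$$

Indeed, for $w_t=(D_t-y_t)^+$ both sides equal $\kappa(\min\{y_t,D_t\}-D_{t-1})+\int_{D_t}^{\max\{y_t,D_t\}}v_{t+1}\,dz$. Each further unit of $w_t$ changes the left side by $v_{t+1}-\kappa\le0$.

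Condition (11) on $\mathcal F_t$, combine it with (10), condition on $\mathcal F_0$, and sum over $t$. The $\Psi_t$ telescope, which gives $\mathbb E[U\mid\mathcal F_0]\le g(\pi)$. Equality holds if and only if, almost surely, for all $t$ and almost all $z\ge D_{t-1}$:

- **(O1)** $u_t\ge\pi_t$ on units bought, and $u_t\le\pi_t$ on unowned units not bought;
- **(O2)** $u_t\le\pi_t-\theta$ on units sold, and $u_t\ge\pi_t-\theta$ on owned units kept;
- **(O3)** $v_{t+1}=\kappa$ on $[\max\{y_t,D_t\},\hat y_{t+1})$.

The stated plan satisfies these conditions because $u_t$ is nonincreasing. ∎

## Appendix B: Proof of Lemma 1

Consider an active node of an NE, and define

$$\bar x=\sup\{x:R(x)>0,\ S(x)\le R(x)\},\qquad \underline x=\inf\{x:S(x)>0,\ R(x)\le S(x)\}.$$

Both are finite, because each side of the book has positive finite total quantity. By (A1) and monotonicity, offers below $\bar x$ are filled in full.

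If $x>\bar x$, choose $x'\in(\bar x,x)$. Then $R(x')=0$ or $S(x')>R(x')\ge R(x)$, so an offer at $x$ receives nothing. Symmetrically, bids above $\underline x$ are filled in full, and bids below it receive nothing.

A seller filled at a price below $\bar x$ could sell the same quantity for more. So almost all filled offers are priced at $\bar x$, and likewise almost all filled bids are priced at $\underline x$. By (A2), $\bar x\le\underline x$.

If some $x$ lay strictly between them, then $S(x),R(x)>0$. One of the inequalities $S(x)\le R(x)$ and $R(x)\le S(x)$ would hold, contradicting the definition of $\bar x$ or $\underline x$. Hence all trade at the node occurs at the single price $\bar x=\underline x$.

Any plan that trades only at active nodes can be executed at prices arbitrarily close to these. Thus every user can approach his price-taking optimum on the active nodes. The realized plans are themselves plans of this kind, so they are optimal, and they clear the market by (A2). If operator choice is included, those who join obtain exactly this optimum, and those who stay out could have approached it. So their choices are also optimal for price takers.

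Conversely, given a price-taking equilibrium, let each user order his planned quantity at the node's price. These orders are filled at active nodes by (A1), and all other books are empty. A deviator cannot trade against an empty book, sell above the node's price, or buy below it. So no deviation is profitable. ∎

## Appendix C: Proof of Theorems 1 and 2

Let $n$ range over the $\mathcal F_0$-measurable variables with $n_-\le n\le n_+$. Theorem 1 is the case $n_-=n_+$, where switching costs add only a constant. Theorem 2 is the case $n_-=o$, $n_+=1$.

For an allocation $a=(n,q,w)$ and any real price vector $\pi$, put $\Lambda(a,\pi)=\mathbb E[n(U-(1-o)e)]$. If $a$ clears the market, this does not depend on $\pi$, and we call it $J(a)$. Allocations can be pasted together along $\mathcal F_0$-events. Hence $(a,\pi)$ is a CE exactly when $a$ clears the market and maximizes $\Lambda(\cdot,\pi)$.

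For $\pi\in\Pi$, Proposition 1 gives

$$\Phi(\pi):=\max_a\Lambda(a,\pi)=\mathbb E\Big[\max_{n_-\le n\le n_+}n\big(g(\pi)-(1-o)e\big)\Big].$$

The maximum is attained by $L$-bounded plans, so $\Phi$ is convex and Lipschitz. Let $W=\min_\Pi\Phi$. Every clearing allocation satisfies $J(a)\le W$.

**Step 1: reduction to $\Pi$.** For arbitrary $\pi$, define $\pi^\sharp\in\Pi$ by

$$\pi^\sharp_{K+1}=\theta,\qquad \pi_t^\sharp=\min\big\{\kappa,\max\{\pi_t,\mathbb E[\pi^\sharp_{t+1}\mid\mathcal G_t]\}\big\}.$$

Note that $\pi^\sharp=\pi$ for $\pi\in\Pi$. Consider the plan of Proposition 1 for $\pi^\sharp$.

- If $\pi^\sharp_t<\pi_t$, then $\pi_t^\sharp=\kappa$. So $\ell_t=D_{t-1}$, and the plan does not buy.
- If $\pi_t^\sharp>\pi_t$, then $\pi_t^\sharp=\mathbb E[\pi^\sharp_{t+1}\mid\mathcal G_t]$. So $h_t=\infty$ by (9), and the plan does not sell.

Thus $(\pi_t^\sharp-\pi_t)q_t\ge0$, and this plan saves at least as much at $\pi$ as at $\pi^\sharp$. Writing $\mathcal A$ for the set of $L$-bounded allocations, we obtain

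$$\sup_{a\in\mathcal A}\Lambda(a,\pi)\ge\Phi(\pi^\sharp)\ge W\quad\text{for all }\pi. \tag{12}$$

**Step 2: existence.** Use the variables $(n,nq,nw)$. After multiplication by $n$, the constraints (1) and the bounds by $L$ are linear in these variables. So $\mathcal A$ becomes a closed, bounded, convex subset of a Hilbert space of square-integrable variables, and it is weakly compact. In these variables $\Lambda$ is concave and continuous, hence weakly upper semicontinuous. It is affine in $\pi$.

Sion's theorem [11] gives $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous on a compact convex set, and convex and lower semicontinuous on a convex set. With (12), this yields $\max_{\mathcal A}\inf_\pi\Lambda\ge W$. The inner infimum is $J(a)$ if $a$ clears the market and $-\infty$ otherwise. So some clearing $a\in\mathcal A$ has $J(a)=W$.

**Step 3: characterization.** If $a$ clears the market, $\pi\in\Pi$, and $J(a)=W=\Phi(\pi)$, then $a$ maximizes $\Lambda(\cdot,\pi)$. So $(a,\pi)$ is a CE.

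Conversely, for any CE $(a,\pi)$, (12) gives $J(a)\ge\Phi(\pi^\sharp)\ge W\ge J(a)$. So $a$ and $\pi^\sharp$ are both optimal, and they form a CE.

**Step 4: active nodes.** We show that $\pi=\pi^\sharp$ at an active node of a CE. Such a node has positive masses of buyers and of sellers.

If $\pi_t>\pi_t^\sharp=\kappa$, a buyer gains by replacing his purchase with overage.

If $\pi_t<\pi_t^\sharp$, let $\tau\le K+1$ be the first time after $t$ with $\pi_\tau\ge\pi^\sharp_\tau$. The process $\pi^\sharp$ is a martingale from $t$ to $\tau$, so

$$\mathbb E[\pi_\tau\mid\mathcal F_t]=\mathbb E[\pi_\tau\mid\mathcal G_t]\ge\pi_t^\sharp>\pi_t.$$

A seller can postpone his sale to $\tau$, or cancel it if $\tau=K+1$. This is feasible and yields at least $\pi_\tau-\theta$ per unit, so he strictly gains. Both cases contradict optimality, which proves (b).

**Step 5: uniqueness.** Assume conditionally atomless demands. If $v_{t+1}$ is continuous, then $\varphi_t$ can jump only at $z=D_t$, so $u_t$ and $v_t$ are continuous. By induction this holds for all $t$.

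Fix an optimal allocation and two minimizers $\pi,\pi'\in\Pi$. By Step 3, conditions (O1)–(O3) hold on $\{n>0\}$ for both prices. We prove by backward induction that:

1. $\pi_t=\pi'_t$ at active nodes;
2. $v_t(\hat y_t)=v_t'(\hat y_t)$ on $\{n>0,\ \hat y_t>D_{t-1}\}$.

Both claims are trivial at $K+1$. Assume them at $t+1$, and work on $\{n>0\}$.

If $D_t<y_t$, then $v_{t+1}(y_t)=v'_{t+1}(y_t)$. This follows from claim 2 when $\hat y_{t+1}=y_t$, and from (O3) otherwise. The event $D_t=y_t$ is null. So (3) gives $u_t(y_t)=u_t'(y_t)$.

For a buyer, (O1) and continuity give $u_t(y_t)=\pi_t$ and $u'_t(y_t)=\pi'_t$. This proves claim 1. Next, $v_t(\hat y_t)$ equals $\pi_t$ for a buyer, $\pi_t-\theta$ for a seller, and $u_t(y_t)$ for a non-trader with $\hat y_t>D_{t-1}$. The same holds with primes, which proves claim 2.

The fixed allocation is optimal for each user at both prices, and it trades only where they agree. So users' optimal payoffs agree at $\pi$ and $\pi'$. Together with (b), this proves (c). ∎

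## Appendix D: Proof of Theorem 3

Take CEs at fees $\theta\le\theta'$, with prices in the respective polytopes, and mark the second with primes. At fee $\theta$, the second allocation has total payoff $W(\theta')+(\theta'-\theta)V'$. Evaluating it at the first prices shows that this is at most $\mathbb E[n'(g-(1-o)e)]$. Since $n=n'=1$ when $o=1$, this and the symmetric comparison give

$$\begin{aligned}W(\theta)-W(\theta')-(\theta'-\theta)V'&\ge\mathbb E[(n-n')(g-e)]\ge0,\\ W(\theta')-W(\theta)+(\theta'-\theta)V&\ge\mathbb E[(n'-n)(g'-e)]\ge0.\end{aligned} \tag{13}$$

So $W$ is nonincreasing, and $V\ge V'$ when $\theta<\theta'$. An $L$-bounded CE has $V\le KL$, so $W$ is Lipschitz.

By (4), $g$ and $g'$ do not depend on $\xi$. For an outsider, $n=\mathbf 1_{\{g>e\}}$ and $n'=\mathbf 1_{\{g'>e\}}$ almost surely. Let $\delta$ be the probability of $n\ne n'$, conditional on everything except $\xi$. Then $\delta\le f|g-g'|$. Adding the lines of (13) gives

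$$(\theta'-\theta)(V-V')\ge\mathbb E[(n-n')(g-g')]=\mathbb E[\delta|g-g'|]\ge\frac{\mathbb E[\delta^2]}{f}\ge\frac{(\mathbb E|n-n'|)^2}{f}. \tag{14}$$

For $\theta=\theta'$, this shows that $n$ is unique. For $L$-bounded CEs, it shows that $n$ is continuous in $\theta$ in mean. Part (a) now follows from the second line of (6).

By (6), (14) and $W(\theta)\ge W(\theta')$,

$$\Gamma(\theta)\le\Gamma(\theta')+\bar m\sqrt{f(\theta'-\theta)(V-V')}.$$

Replacing $\theta$ by an intermediate fee can only reduce $\theta'-\theta$ and $V-V'$. This proves (b).

For (c), let $N=\bar m^2f\kappa KL/\varepsilon^2$. There are at most $2^j$ intervals at depth $j$. Each has length $\kappa2^{-j}$, and their volume drops sum to at most $KL$. So at most $\min\{2^j,N2^{-j}\}$ of them are bisected. Summing the two geometric series gives at most $4\sqrt N$ bisections, each requiring one new equilibrium. The accuracy claim follows from (7). ∎

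## Appendix E: Proof of Proposition 2

Take the constant price $\hat\pi=(B\kappa+A\theta)/(A+B)$. It satisfies $A(\hat\pi-\theta)=B(\kappa-\hat\pi)=\gamma$. As in Corollary 1, it is optimal to trade only in round $K$.

Put $\zeta=\kappa\min\{Ap,B(1-p)\}$, which is uniform on $[0,Y]$. An informed user saves $\gamma$, and an uninformed user saves $(\gamma-\zeta)^+$. Therefore

$$g=\lambda\gamma+(1-\lambda)(\gamma-\zeta)^+,\qquad \mathbb E g=G.$$

Given $\zeta$, we have $p=\zeta/(\kappa A)$ with probability $B/(A+B)$, and $p=1-\zeta/(\kappa B)$ otherwise. If $\zeta<\gamma$, an uninformed user sells $A$ in the first case and buys $B$ in the second, so these trades balance. Informed users occur only when $A=B$. Then $\mathbb E[p\mid\zeta]=1/2$, and their trades also balance. So $\hat\pi$ is a CE price. The same conditional law gives $\mathbb E[m\mid\zeta]=\mu+\eta\zeta$.

By Theorem 2, every CE allocation is optimal at $\hat\pi$. Up to null sets, no outsider switches if $\gamma\le e$, those with $\zeta<k$ switch if $e<\gamma<e/\lambda$, and all switch if $\gamma>e/\lambda$. Integrating $m-g$ over the switching types gives $M$. By the second line of (6), all CEs have the stated gain.

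If $\gamma=e/\lambda$, outsiders with $\zeta\ge\gamma$ are indifferent. In any optimal plan, such a user's expected net purchase over all rounds is $\lambda A(2p-1)$. Clearing therefore forces those who switch to have mean type $1/2$, and hence mean margin $\mu$. So $\Gamma$ is affine in their mass. It is largest when all or none of them switch, and both choices are CEs.

Finally, $\Gamma$ is nonincreasing in $\gamma$ on the first and third pieces. On the second it is quadratic in $k$, with stationary point $k^*$ when the denominator is nonzero. This gives the list of candidates. Since $\Gamma=M-C_b-\alpha(M+G)$, and $\Gamma>0$ requires $M>C_b$, the threshold follows. ∎

## Appendix F: Proof of Theorem 4

**(a)** By independence, $g$ and $m$ do not depend on $o$. Let $n_0$ be an outsider's switching probability. We have $g\ge0$, and $g\ge e$ where $n_0>0$. So (6) gives

$$\Gamma+C_b=\mathbb E[(1-\alpha)n_0(m-g)-\alpha g]\le\mathbb E[n_0((1-\alpha)m-g)]\le\mathbb E[((1-\alpha)m-e)^+].$$

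For tightness, let demand be $Q\pm A$ with equal probability, where $Q>A>2e/\kappa$. Reveal it after Stage II and before the single round, and choose $\beta$ to give the margin $m$.

At any price in $[\theta,\kappa]$, every user has $g=A(\kappa-\theta)/2$, and the market clears when everyone trades $A$. If $g>e$, all outsiders switch and $\Gamma=(1-\alpha)m-g-C_b$. Letting $g$ decrease to $e$ approaches the bound when $(1-\alpha)m>e$. Otherwise $\theta=\kappa$ attains it.

**(b)** Let $\kappa=1$, $e=1/2$ and $c>0$. Three quarters of the users are *light*: they have quota $1$ and sure demand $2/3$. The rest are *heavy*. A heavy user knows his type $p$, uniform on $[0,1]$, and has quota $Q(p)$. His demand is $Q(p)+1$ with probability $p$, and $Q(p)$ otherwise. Nothing more is learned before trading.

Let $\sigma=\sup O$, with $\sigma=0$ if $O$ is empty. For $x\in[0,1]$ define

$$r(x)=\min\Big\{\sigma,\ x+\tfrac12\operatorname{dist}(x,\mathbb R\setminus O)\Big\},\qquad G(x)=\frac{(1+x)^2}{8},$$

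$$T(x)=\frac{G(x)r(x)}{1-r(x)}+\frac x4+\frac{x^2}8.$$

The function $r$ is Lipschitz and nondecreasing, and $r(0)=0$. Moreover, $r(x)>x$ if and only if $x\in O$. Since $\sigma<1$, the function $T$ is Lipschitz, with $T(0)=0$.

Set $m(1-x/2)=2T'(x)$ for almost every $x\in[0,1]$, and $m(p)=1$ elsewhere. This bounded function is the heavy users' margin if we take $Q(p)=(\beta+p-m(p))/c-p$, which is positive for large $\beta$.

An equilibrium without trade has $\Gamma=0$. Otherwise the price satisfies $\pi\in[\theta,1]$ by Theorem 2. A light user saves at most $1/3<e$, so he never switches. A heavy user saves $(p-\pi)^+$, and as an outsider he switches when $p>\pi+1/2$. If $\pi\ge1/2$, almost nobody switches, and $\Gamma\le0$.

If $\pi<1/2$, write $\pi=(1-x)/2$. Supply comes only from light subscribers and is at most $\alpha/4$. Demand is at least

$$\tfrac14\big[\alpha(1-\pi)+(1-\alpha)(\tfrac12-\pi)\big]=\frac{\alpha+x}{8}.$$

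Clearing therefore requires $x\le\alpha$. The heavy users' mean saving is $G(x)$, and

$$\int_{1-x/2}^1\big(m(p)-(p-\pi)\big)\,dp=T(x)-\frac x4-\frac{x^2}8=\frac{G(x)r(x)}{1-r(x)}.$$

Dropping the light users' saving from (6) gives

$$4\Gamma\le(1-\alpha)\frac{G(x)r(x)}{1-r(x)}-\alpha G(x)=G(x)\,\frac{r(x)-\alpha}{1-r(x)}. \tag{15}$$

If $\alpha\notin O$, then $r(x)\le r(\alpha)\le\alpha$, so $\Gamma\le0$.

If $\alpha\in O$, take $\theta=\pi=(1-\alpha)/2$, so that $x=\alpha$. Light subscribers are willing to sell their whole surplus at net price zero, and this exactly meets demand. They save nothing, so (15) is an equality. Since $r(\alpha)>\alpha$, we get $\Gamma>0$.

**(c)** Suppose share $\alpha$ is profitable when a fraction $\phi$ of the outsiders is eligible. At share $\alpha'<\alpha$, choose

$$\phi'=\phi\,\frac{\alpha'(1-\alpha)}{\alpha(1-\alpha')}\le\phi.$$

The masses of subscribers and of eligible outsiders are both multiplied by $\alpha'/\alpha$, and their type distributions are unchanged. So the same fee, prices and decisions form a CE. Since $C_b=0$, its gain is $\alpha'/\alpha$ times the original gain, which is positive. ∎
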